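\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Spectral Approximation with Subquadratic Working Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rows an online spectral approximation algorithm must keep when its output is write-only and its working memory cannot hold a $d\times d$ matrix. The input has $n$ rows in $\R^d$, its nonzero singular values lie in $[1,\sqrt\mu]$, and $n$ and $\mu$ are known. With about $d^2$ words of memory, the size is known to be logarithmic in $\mu$.

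We prove that slightly less memory makes it polynomial. For every fixed $\gamma>0$ and all $1\le q\le d/\mathrm{polylog}\,\mu$, a randomized algorithm with $qd$ bits must keep $\Omega(d(\mu/q)^{1/2-\gamma})$ rows, even just to preserve the row space. The exponent $1/2$ is optimal: we give an algorithm with nearly linear memory that keeps $\OO(d\sqrt\mu\,\epsilon^{-2}\log d)$ rows in expectation.

Random order breaks this barrier for every input matrix. For $\mu=d^K$, polynomial $n$ and constant $\epsilon$, nearly linear memory then gives size $d^{\OO(\sqrt K)}$, against $d^{1+K/2\pm\mathrm{o}(1)}$ in the worst order. We also show that random order does not remove the dependence on $\mu$ when the memory is $\OO(d^2)$ bits.
\end{abstract}

\section{Introduction}

A \emph{spectral approximation} replaces a tall matrix $A\in\R^{n\times d}$ by a matrix $\widetilde A$, made of few rescaled rows of $A$, such that $\|\widetilde Ax\|^2=(1\pm\epsilon)\|Ax\|^2$ for all $x$. The notion comes from graph sparsification~\cite{ST11,SS11} and is a basic tool of numerical linear algebra. The number of rows of $\widetilde A$ is the \emph{approximation size}. Offline, size $\OO(d\epsilon^{-2})$ is always possible~\cite{BSS12}.

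In the online setting of Cohen, Musco and Pachocki~\cite{CMP16}, each row must be kept or discarded when it arrives. Let $A_i$ consist of the first $i$ rows, let $\sigma_{\min}$ denote the smallest nonzero singular value, and put
\[
\mu(A)=\|A\|^2/\min_i\sigma_{\min}(A_i)^2 .
\]
Deciding online costs a factor $\log\mu(A)$ in the size~\cite{CMP16,GK19}. If the rows come in random order, this factor can be replaced by $\log n$~\cite{CMP16,GK19}.

\subsection{Our Results}

An online algorithm can act as a filter, passing the kept rows on and never reading them again. Gohda and Kakimura~\cite{GK19}, following~\cite{CMP16}, therefore count \emph{working memory} separately from \emph{output memory}. In random order they reduce the former to $\OO(d\log d)$ rows. For dense rows this is still more than $d^2$ numbers. Yet their decisions use only a sketch with $\OO(d\log n)$ entries, and the remaining memory serves to update that sketch. This raises the question of whether a good filter needs quadratic memory at all. We show that it does, and that without it the arrival order matters far more than a logarithmic factor.

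Call $A$ \emph{$\mu$-bounded} if its nonzero singular values lie in $[1,\sqrt\mu]$, and \emph{prefix $\mu$-bounded} if every $A_i$ is $\mu$-bounded. Up to scaling, the second condition says that $\mu(A)\le\mu$. Throughout, $d\ge2$, $\mu\ge3$ and $\epsilon\in(0,1/2]$, and algorithms know $n,d,\mu,\epsilon$. Working memory is the number of bits retained between rows. \emph{With high probability} means with probability $1-\OO(1/d)$.

There are two natural baselines. Sampling by squared row norms~\cite{RV07} needs no memory and keeps $\OO(d\mu\,\epsilon^{-2}\log d)$ rows. Storing $A_i^\top A_i$ to $\OO(\log(nd\mu))$ bits per entry is enough to approximate the ridge scores of~\cite{CMP16}, which keep $\OO(d\log\mu\cdot\epsilon^{-2}\log d)$ rows.

\paragraph{Online setting.}
Nearly linear memory improves the first baseline quadratically in $\mu$.

\begin{theorem}\label{thm:upper}
There is an online algorithm with $\OO(d\log(nd)\log(nd\mu))$ bits of working memory that, for every $\mu$-bounded $A\in\R^{n\times d}$, returns a $(1\pm\epsilon)$-spectral approximation with high probability. Its expected size is $\OO(d\sqrt\mu\,\epsilon^{-2}\log d)$.
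\end{theorem}

Our main result is that the exponent $1/2$ cannot be improved until the memory is almost quadratic.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1/2)$ there are $c,C>0$ with the following property. Let $1\le q\le cd/(\log\mu)^C$. Suppose that a randomized online algorithm has $qd$ bits of working memory, and that on every prefix $\mu$-bounded input its kept rows span the row space with probability at least $2/3$. Then on some such input, with at most $2d\sqrt\mu$ rows, the expected number of kept rows is at least
\[
c\,d\,(\mu/q)^{1/2-\gamma}.
\]
\end{theorem}

The input is fixed before the algorithm tosses its coins, and running time is unrestricted. Only the row space matters, so the theorem covers every finite approximation factor, even if the weights are chosen after the stream ends.

The hard stream visits the leaves of a tree. Each node mixes the rows of its parent with a Gaussian matrix that appeared earlier but is too large to remember. All leaf rows lie in the span of a short initial segment. We prove by an entropy argument that the algorithm nevertheless cannot predict their last coordinates from their other coordinates. An algorithm that discards many of them safely would yield such a predictor.

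\paragraph{Online random order setting.}
The polynomial lower bound disappears when the rows are shuffled. No distributional assumption on the rows themselves is needed.

\begin{theorem}\label{thm:random}
Let $D=d\lceil\log_2(nd\mu)\rceil$. There is an online algorithm with $d\log^{\OO(1)}(nd\mu)$ bits of working memory such that the following holds for every $\mu$-bounded $A\in\R^{n\times d}$ presented in uniformly random order. With high probability over the order and the coins, it returns a $(1\pm\epsilon)$-spectral approximation of size
\[
\epsilon^{-2}D^{\OO(1)}\exp\bigl(\OO(\sqrt{\log\mu\,\log D})\bigr).
\]
\end{theorem}

The algorithm uses a chain of preconditioners without storing any of them. Whenever it needs an entry, it recomputes that entry from new rows. Random order and a randomly shifted rounding make all recomputations agree exactly.

The following table gives the resulting sizes for $\mu=d^K$, with $K\ge1$, $\epsilon$ and $\delta\in(0,1)$ fixed and $n$ a sufficiently large polynomial in $d$.
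\begin{center}
\begin{tabular}{lll}
\toprule
Working memory (bits) & Worst order & Random order\\
\midrule
$d\log^{\OO(1)}d$ & $d^{1+K/2\pm\mathrm{o}(1)}$ & at most $d^{\OO(\sqrt K)}$\\
$d^{2-\delta}$ & $\Omega(d^{1/2+K/2})$ & at most $d^{\OO(\sqrt K)}$\\
$\OO(d^2\log d)$ \cite{CMP16} & $\OO(d\log^2d)$ & $\OO(d\log^2d)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Lower bound in the online random order setting.}
Some dependence on $\mu$ survives the shuffle.

\begin{theorem}\label{thm:randomlower}
Let $d$ be sufficiently large, $\mu\ge d^2$ and $S\ge d^2$. Suppose that an online algorithm has $S$ bits of working memory, and that for every $\mu$-bounded matrix in random order its kept rows span the row space with probability at least $2/3$. Then on some such matrix, with at most $d\log\mu$ rows, it keeps $\Omega(d^3\log\mu/S)$ rows in expectation.
\end{theorem}

Hence size $\OO(d\log n\log d)$, as obtained in~\cite{GK19}, requires $d^2\log\mu$ bits up to factors polynomial in $\log d$ and $\log\log\mu$. This is the space taken by $d$ rows of precision $\log\mu$.

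Two gaps remain. Theorems~\ref{thm:upper} and~\ref{thm:lower} agree in the exponent of $\mu$, but their leading factors differ by about $\sqrt q$ when the memory is well above linear. In random order, Theorems~\ref{thm:random} and~\ref{thm:randomlower} do not match.

\subsection{Related work}

Later work on online row sampling treats sliding windows~\cite{BDM20}, adaptive streams~\cite{GKP26} and compact encodings~\cite{WWXZ26}. These algorithms retain an approximation of the input or of its Gram matrix. Quadratic space lower bounds for streaming linear algebra~\cite{CW09,DKS19} charge for everything that is available at the end of the stream, so they do not constrain a filter with a separate output. We know of no earlier tradeoff between the working memory and the approximation size of such a filter.

Following Raz~\cite{Raz16}, memory lower bounds have been proved for regression from independent Gaussian examples~\cite{SSV19,Ope26} and for convex optimization~\cite{MSSV22,MNS26}. The work closest to Theorem~\ref{thm:lower} is that of Blanchard~\cite{Bla24} on feasibility problems. He proves query bounds polynomial in the inverse accuracy, for deterministic algorithms with subquadratic memory and for randomized algorithms with memory below $d^{5/4}$. We borrow from it the plan of nested periods with hidden data at each level. His analysis works with the vectors that the algorithm queries. A filter makes no queries, so we track entropy instead.

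Our algorithms sketch leverage scores as in~\cite{SS11}. The first uses the Kaczmarz update~\cite{Kac37} and its standard loss inequality~\cite{CLW96}. The second combines the doubling blocks of~\cite{GK19}, a chain of decreasing regularizations~\cite{LMP13}, the suppression of high-leverage rows~\cite{CLM15}, and the shifted rounding of Saks and Zhou~\cite{SZ99}. Low-memory recursion over spectral scales appears in~\cite{KMS22}, and linear-space algebra by modular arithmetic in~\cite{LNY25}.

Theorem~\ref{thm:randomlower} is a counterpart for filters of the $\Omega(d\log(1/\epsilon))$ sample bound of~\cite{Ope26}. The use of posterior copies and of moments of random projections is in the spirit of that work and of the classical energy method~\cite{Mat95}. In particular, we claim no novelty for Lemma~\ref{lem:batch}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and collects standard tools. Sections~\ref{sec:upper} and~\ref{sec:lower} treat the worst order and prove Theorems~\ref{thm:upper} and~\ref{thm:lower}. Sections~\ref{sec:random} and~\ref{sec:randomlower} treat random order and prove Theorems~\ref{thm:random} and~\ref{thm:randomlower}.

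\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\log$ for the natural logarithm. A \emph{Gaussian} vector or matrix has independent standard normal entries.

\subsection{Spectral Approximation}

The \emph{leverage score} of the row $a_i$ of $A$ is
\[
\tau_i=a_i^\top(A^\top A)^+a_i=\max_x\ \ip{a_i}{x}^2/\|Ax\|^2,
\]
where $x$ ranges over the nonzero vectors of the row space.

\begin{theorem}[Row Sampling \cite{CLM15}]\label{thm:sampling}
Let $c_\epsilon=C_0\epsilon^{-2}\log d$ for a sufficiently large constant $C_0$, and let $\tilde l_i\ge\tau_i$ be fixed numbers. Keep $a_i/\sqrt{p_i}$ with probability $p_i=\min(1,c_\epsilon\tilde l_i)$, independently for each $i$. The result is a $(1\pm\epsilon)$-spectral approximation with probability at least $1-1/d$.
\end{theorem}

We call this \emph{sampling with scores $\tilde l_i$}. A \emph{sign sketch} is a $d\times\ell$ matrix $\Pi$ with independent uniform entries $\pm1/\sqrt\ell$, where $\ell$ is a power of four. Note that $\|\Pi\|_F^2=d$.

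\begin{lemma}[\cite{Ach03,DS01}]\label{lem:standard}
\begin{enumerate}
\item[\rm(i)] For fixed $x$, a sign sketch satisfies $\frac12\|x\|\le\|\Pi^\top x\|\le2\|x\|$ except with probability $2e^{-\Omega(\ell)}$.
\item[\rm(ii)] For $n_1\ge n_2$, all singular values of an $n_1\times n_2$ Gaussian matrix are within $\sqrt{n_2}+y$ of $\sqrt{n_1}$ except with probability $2e^{-y^2/2}$.
\end{enumerate}
\end{lemma}

\subsection{Spectral Approximation with Bounded Working Memory}

\begin{definition}[Working Memory]
An \emph{$S$-bit algorithm} has a state in $\{0,1\}^S$. From its state, the index $i$, the row $a_i$ and its coins, it decides whether to keep $a_i$, with what weight, and what its next state is. Kept rows cannot be read again.
\end{definition}

In the lower bounds these rules are arbitrary measurable functions, and the entire random string is available free of charge at all times. Our algorithms pay for all random bits that they retain.

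Both lower bounds move one row slightly out of the span of the others. The next lemma shows that the altered input remains bounded.

\begin{lemma}\label{lem:append}
Suppose that $\sigma_{\min}(P)\ge\sigma_0$ and that $a$ has distance $\rho>0$ from the row space of $P$. If $P'$ is $P$ with the row $a$ appended, then $\sigma_{\min}(P')\ge\rho/(1+2\|a\|/\sigma_0)$.
\end{lemma}
\begin{proof}
Write a unit vector in the row space of $P'$ as $y=y_1+y_2$, with $y_1$ in the row space of $P$ and $y_2$ orthogonal to it. Put $\omega=\|P'y\|$. Then $\|y_1\|\le\omega/\sigma_0$ and $\rho\|y_2\|=|\ip a{y_2}|\le\omega+\|a\|\omega/\sigma_0$. The claim follows from $1\le\|y_1\|+\|y_2\|$ and $\rho\le\|a\|$.
\end{proof}

\section{Nearly linear memory in the online setting}\label{sec:upper}

\subsection{Algorithm}

Algorithm~\ref{alg:kaczmarz} maintains a few random vectors and moves them towards the orthogonal complement of each arriving row. A row gets a small score if it is short and almost orthogonal to these vectors. Take $\ell=\Theta(\log(nd))$ with a large enough constant, and $\theta=\mu^{-1/2}$. Let $\zeta$ be the largest power of two with $n\zeta\sqrt{d\ell}\le\sqrt\theta$.

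\begin{algorithm}[ht]
\caption{$\mathsf{KaczmarzSampling}(A,\epsilon,\mu)$}\label{alg:kaczmarz}
\begin{algorithmic}
\STATE Initialize $\widehat Y$ to a sign sketch $\Pi\in\R^{d\times\ell}$.
\FOR{$i=1,\dots,n$}
\STATE Sample $a_i$ with score $\tilde l_i=\min\bigl(1,(2\|\widehat Y^\top a_i\|+3\sqrt\theta\,\|a_i\|)^2\bigr)$.
\IF{$\theta\|a_i\|^2\le1$}
\STATE $\widehat Y\leftarrow(I-\theta a_ia_i^\top)\widehat Y$, with entries rounded to multiples of $\zeta$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Let $\theta_i=\theta$ if $\theta\|a_i\|^2\le1$, and $\theta_i=0$ otherwise. The matrix $T_i=I-\theta_ia_ia_i^\top$ satisfies
\begin{equation}\label{eq:loss}
\|T_ix\|^2\le\|x\|^2-\theta_i\ip{a_i}x^2\qquad\text{for all }x.
\end{equation}
Let $Y_i=T_i\cdots T_1\Pi$ be the unrounded iterate. Each $T_i$ is a contraction, so after row $i$ we have
\begin{equation}\label{eq:round}
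\|\widehat Y-Y_i\|_F\le n\zeta\sqrt{d\ell}\le\sqrt\theta.
\end{equation}

\begin{lemma}\label{lem:over}
With high probability, $\tilde l_i\ge\tau_i$ for all $i$.
\end{lemma}
\begin{proof}
Apply the updates to $a_i$ in reverse: put $u_{i-1}=a_i$ and $u_{j-1}=T_ju_j$ for $j=i-1,\dots,1$. Then
\[
a_i=u_0+\sum_{j<i}c_ja_j,\qquad c_j=\theta_j\ip{a_j}{u_j},
\]
and telescoping \eqref{eq:loss} gives $\sum_jc_j^2\le\theta\|a_i\|^2$. Every $x$ in the row space has $\|x\|\le\|Ax\|$. By Cauchy--Schwarz, $\sqrt{\tau_i}\le\|u_0\|+\sqrt\theta\|a_i\|$.

The vector $u_0$ does not depend on the coins, and $\Pi^\top u_0=Y_{i-1}^\top a_i$. By Lemma~\ref{lem:standard}(i), a union bound and \eqref{eq:round}, with high probability $\|u_0\|\le2\|\widehat Y^\top a_i\|+2\sqrt\theta\|a_i\|$ for all $i$. Finally, $\tau_i\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given $\Pi$ the scores are fixed, so correctness follows from Lemma~\ref{lem:over} and Theorem~\ref{thm:sampling}.

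If $\theta_i=0$, then $\tilde l_i\le\theta\|a_i\|^2$. Otherwise \eqref{eq:round} gives $\tilde l_i\le8\|Y_{i-1}^\top a_i\|^2+50\theta\|a_i\|^2$. Applying \eqref{eq:loss} to each column gives $\sum_i\theta_i\|Y_{i-1}^\top a_i\|^2\le\|\Pi\|_F^2=d$. Therefore
\[
\sum_i\tilde l_i\le8d/\theta+50\,\theta\|A\|_F^2\le58\,d\sqrt\mu ,
\]
which bounds the expected size. The $d\ell$ stored entries are multiples of $\zeta$ of absolute value at most $\sqrt d+1$, so each takes $\OO(\log(nd\mu))$ bits.
\end{proof}

\section{Lower bound in the online setting}\label{sec:lower}

\subsection{Entropy of a matrix product}

Let $h$ denote differential entropy, and put $h_0=\frac12\log(2\pi e)$.

\begin{definition}[Deficiency]
Let $X$ be a random vector or matrix with $N$ entries, each of second moment one. Its \emph{deficiency} given $V$ is $\df(X\mid V)=Nh_0-h(X\mid V)$.
\end{definition}

The deficiency equals the expected relative entropy of the conditional law of $X$ with respect to the Gaussian measure. So it is nonnegative and obeys the chain rule. It cannot increase when $V$ is replaced by a function of $V$ and of randomness independent of $(X,V)$. For Gaussian $G$, the Donsker--Varadhan inequality reads
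\begin{equation}\label{eq:dv}
\E f(X,V)\le\df(X\mid V)+\E_V\log\E_Ge^{f(G,V)}.
\end{equation}

The next lemma is the core of the proof. If $Z$ is uncertain even to someone who knows $M$ and a short message $V$, then $MZ$ is uncertain to someone who knows $Z$ and $V$. It is important that the coefficient of the first term can be made close to one, since we will iterate the bound.

\begin{lemma}\label{lem:product}
Let $M\in\R^{b\times b}$ be Gaussian. Let $Z\in\R^{b\times s}$ be independent of $M$, with entries of second moment one. Let $V$ be any random variable, possibly depending on both. For every positive integer $t$ with $p=ts\le b/2$,
\[
\df\bigl(MZ/\sqrt b\bigm|Z,V\bigr)\le\frac b{b-p}\,\df(Z\mid M,V)+\frac{I(M;V)}t+2bs .
\]
\end{lemma}
\begin{proof}
By independence, the entries of $MZ/\sqrt b$ have second moment one. We may assume that $\Delta=\df(Z\mid M,V)$ and $J=I(M;V)$ are finite. Given $(M,V)$, draw $t$ independent copies $Z_1,\dots,Z_t$ from the conditional law of $Z$. Put $X=[Z_1\cdots Z_t]\in\R^{b\times p}$ and $\Delta'=\df(X\mid V)$. Since $\df(X\mid M,V)=t\Delta$,
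\begin{equation}\label{eq:copies}
I(M;X\mid V)=t\Delta-\Delta'\ge0 .
\end{equation}
The matrix $X$ has a density, and hence has full column rank almost surely. Let $X=QR$ be its QR decomposition. The diagonal entry $\rho_i$ of $R$ is the distance of the $i$-th column $x_i$ from the span of the previous columns.

We first bound these distances. Let $u=b-p$. If $x_i$ were replaced by a Gaussian vector, $\rho_i$ would stochastically dominate a $\chi$ variable with $u+1$ degrees of freedom. The inequality $\Gamma(y+\frac12)\ge\sqrt\pi(y/e)^y$ gives
\[
\E\chi_{u+1}^{-u}=2^{-u/2}\sqrt\pi\big/\Gamma\bigl(\tfrac{u+1}2\bigr)\le(e/u)^{u/2}.
\]
Apply \eqref{eq:dv} to $f=-u\log\rho_i$, conditioning on $(x_1,\dots,x_{i-1},V)$. Summing over $i$ by the chain rule, we get
\begin{equation}\label{eq:dist}
\sum_{i=1}^p\E\log\rho_i\ge\frac p2\log\frac{b-p}e-\frac{\Delta'}{b-p}.
\end{equation}

Next, complete $Q$ to an orthogonal matrix $[Q\ Q']$ determined by $X$. Since $\E\|MQ'\|_F^2\le b^2$, the maximum entropy bound gives
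\[
h(MQ'\mid X,V)\le b(b-p)\Bigl(h_0+\frac12\log\frac b{b-p}\Bigr)\le b(b-p)h_0+\frac{bp}2 .
\]
By \eqref{eq:copies}, $h(M\mid X,V)=b^2h_0-J-t\Delta+\Delta'$. Subadditivity now yields
\[
h(MQ\mid X,V)\ge bph_0-bp/2-J-t\Delta+\Delta'.
\]
Multiplying on the right by $R/\sqrt b$ adds $b\sum_i\E\log(\rho_i/\sqrt b)$ to this entropy. By \eqref{eq:dist} and $p\le b/2$,
\[
h(MX/\sqrt b\mid X,V)\ge bph_0-J-t\Delta-\frac p{b-p}\Delta'-2bp .
\]
The left side is at most $t\,h(MZ/\sqrt b\mid Z,V)$, because each $(M,Z_i,V)$ has the law of $(M,Z,V)$. Use $\Delta'\le t\Delta$ and divide by $t$.
\end{proof}

\subsection{The hard stream}

Fix integers $k,r\ge2$ and $s,t\ge1$, and put
\[
p=ts,\qquad b=(k+1)p,\qquad m=32krb,\qquad\beta^2=\frac pm=\frac1{32k(k+1)r}.
\]
The rows lie in $\R^m\times\R^s$. Take the complete $r$-ary tree of depth $k$ with root $o$. Draw the following independent Gaussian matrices:
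\begin{itemize}
\item $U_o\in\R^{b\times m}$ and $Z_o\in\R^{b\times s}$;
\item $W_{j,i}\in\R^{b\times m}$ for $1\le j\le k$ and $1\le i\le r$;
\item $M_w\in\R^{b\times b}$ for every node $w\ne o$.
\end{itemize}
If $w$ has depth $j$ and is the $i$-th child of $u$, define
\[
U_w=W_{j,i}+\frac\beta{\sqrt b}M_wU_u,\qquad Z_w=\frac1{\sqrt b}M_wZ_u .
\]
Thus $W_{j,i}$ is shared by all $i$-th children at depth $j$. The \emph{block} of a node $w$ of depth $j\ge0$ is $E_w=[U_w\ \ \beta^jZ_w]$, so that
\begin{equation}\label{eq:block}
E_w=[W_{j,i}\ \ 0]+\frac\beta{\sqrt b}M_wE_u .
\end{equation}

The stream starts with a \emph{preamble}, consisting of all the matrices $[W_{j,i}\ \ 0]$ followed by $E_o$. It continues with the blocks of the leaves from left to right. Write the $N=br^k$ leaf rows as $(y_i,\beta^kz_i)$ for $1\le i\le N$.

\begin{lemma}\label{lem:predict}
Run a deterministic algorithm with at most $bp$ bits on this stream, and let $v_i$ be its state just before the $i$-th leaf row. Then
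\[
\frac1N\sum_{i=1}^N\df(z_i\mid v_i,y_i)\le7ks .
\]
\end{lemma}
\begin{proof}
Let $v_o$ be the state just before $E_o$. For $w\ne o$, let $v_w$ be the state just before the first leaf block in the subtree of $w$. Let $W_{>j}$ collect all $W_{j',i}$ with $j'>j$. For $w$ of depth $j$, put
\[
F_w=(v_w,U_w,W_{>j}),\qquad\Delta_w=\df(Z_w\mid F_w).
\]
Then $\Delta_o=0$.

Let $w$ have depth $j$ and be the $i$-th child of $u$. Let $W'$ be $W_{>j-1}$ with $W_{j,i}$ removed, and put $V=(v_u,U_u,U_w,W')$. We make three observations.

First, $\Delta_w\le\df(Z_w\mid Z_u,V)$. Indeed, consider the rows read between the states $v_u$ and $v_w$. They are determined by $(U_u,Z_u,W')$ and the matrices $M_{w'}$ in the subtrees of the earlier siblings of $w$. Those matrices are independent of $(Z_w,Z_u,V)$. So $F_w$ is a function of $(Z_u,V)$ and independent randomness.

Second, $\df(Z_u\mid M_w,V)=\Delta_u$. Given $M_w$ and $U_u$, the matrices $U_w$ and $W_{j,i}$ determine each other, so $(M_w,V)$ is equivalent to $(M_w,F_u)$. Moreover, $M_w$ is independent of $(Z_u,F_u)$.

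Third, $I(M_w;V)\le2bp$. The matrix $M_w$ is independent of $(U_u,W')$, and $W_{j,i}$ is Gaussian noise independent of $(M_w,U_u,W')$. By induction on the depth, $\E\|U_u\|_F^2\le2bm$. The capacity bound for the Gaussian channel therefore gives
\[
I(M_w;U_w\mid U_u,W')\le\frac{\beta^2}{2b}\,\E\|M_wU_u\|_F^2\le\beta^2bm=bp .
\]
The state $v_u$ adds at most $bp$.

Since $M_w$ is independent of $Z_u$, Lemma~\ref{lem:product} applies and gives $\Delta_w\le(1+1/k)\Delta_u+4bs$. Hence $\Delta_w\le4(e-1)kbs\le7kbs$ at every leaf $w$. Within that leaf, $(v_i,y_i)$ is determined by $F_w$ and the earlier rows of $Z_w$. By the chain rule, the deficiencies of its $b$ rows add up to at most $\Delta_w$.
\end{proof}

Put $\eta=e^{-49k}$. An \emph{alteration} of the stream replaces one leaf row $(y_i,\beta^kz_i)$ by $(y_i,\beta^kz')$, where
\begin{equation}\label{eq:alter}
\beta^k\|z'\|\le3\sqrt m\qquad\text{and}\qquad\|z'-z_i\|\ge\eta\sqrt s,
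\end{equation}
and replaces all later rows by zero. Define
\[
\sigma=\beta^k\eta\sqrt s/26,\qquad\mu_0=15mr^k/\sigma^2 .
\]

\begin{lemma}\label{lem:good}
If $b\ge2k\log r+9$, then with probability at least $0.9$ the stream is \emph{good}, in the following sense.
\begin{enumerate}
\item[\rm(i)] All leaf rows have norm at most $3\sqrt m$.
\item[\rm(ii)] In every alteration, the altered row is outside the span of the other rows.
\item[\rm(iii)] After division by $\sigma$, the stream and all its alterations are prefix $\mu_0$-bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the preamble as $[B\ \ Y]$, where $B$ is Gaussian with $m$ columns and $(kr+1)b\le m/16$ rows. By Lemma~\ref{lem:standard}(ii), except with probability $6r^ke^{-b/2}\le0.1$, the singular values of $B$ lie in $[\frac12\sqrt m,\frac32\sqrt m]$, and $Z_o$ and all $M_w$ have norm at most $3\sqrt b$. Assume this.

The preamble has norm at most $2\sqrt m$. As $3\beta\le1/2$, \eqref{eq:block} gives $\|E_w\|\le3\sqrt m$ for all $w$, which proves (i). It also shows that all leaf rows lie in the span of the preamble. A prefix of the preamble has full row rank and $\sigma_{\min}\ge\frac12\sqrt m$. Appending rows from the existing span cannot decrease $\sigma_{\min}$, so this bound holds for every prefix of the stream.

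The matrix $X=B^+Y$ has norm at most $6\sqrt{b/m}\le1$, and every row of the stream has the form $(y,X^\top y)$. An alteration adds $(0,g)$ to a row, where $\|g\|\ge\beta^k\eta\sqrt s$. The vector $(-Xg,g)$ is orthogonal to all unaltered rows, so the altered row has distance at least $\|g\|/\sqrt2$ from their span. This proves (ii).

The altered row has squared norm at most $18m$. By Lemma~\ref{lem:append}, the prefix ending with it has $\sigma_{\min}\ge\|g\|/(18\sqrt2)\ge\sigma$. Finally, every matrix considered has squared norm at most $4m+9mr^k+18m\le15mr^k$. This proves (iii).
\end{proof}

\subsection{From discarding to predicting}

From now on, streams are divided by $\sigma$ before the algorithm reads them.

\begin{proposition}\label{prop:keep}
Assume $b\ge2k\log r+9$ and $3456\,k(k+1)sS\le b^2$. Suppose that an $S$-bit algorithm preserves the row space of every prefix $\mu_0$-bounded input with probability at least $2/3$. Then on some good stream it keeps more than $N/4$ rows in expectation.
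\end{proposition}
\begin{proof}
Suppose not. Put $\Lambda=24ks$ and run $L=144\Lambda$ independent copies of the algorithm. Together they use $LS\le b^2/(k+1)=bp$ bits. Let $\mathcal D_i$ be the set of $z'\in\R^s$ such that $\beta^k\|z'\|\le3\sqrt m$ and at least $5L/12$ copies would discard $(y_i,\beta^kz')$ if it came as the $i$-th leaf row. This set is determined by the coins, the joint state $v_i$ and $y_i$.

Fix a good stream. If $z'$ satisfies \eqref{eq:alter}, then discarding it is an error on the corresponding alteration, by Lemma~\ref{lem:good}. So each copy discards it with probability at most $1/3$. Hoeffding's inequality gives
\[
\Pb[z'\in\mathcal D_i]\le e^{-L/72}=e^{-2\Lambda}.
\]
Any ball of radius $\eta\sqrt s$ in $\R^s$ has Gaussian measure at most $(\eta\sqrt e)^s\le e^{-2\Lambda}$. Thus $\mathcal D_i$ has expected Gaussian measure at most $2e^{-2\Lambda}$. Let $\mathcal D_i'=\mathcal D_i$ if this measure is at most $e^{-\Lambda}$, and $\mathcal D_i'=\emptyset$ otherwise. By Markov's inequality, $\Pb[\mathcal D_i'\ne\mathcal D_i]\le2e^{-\Lambda}$.

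By our assumption, at least half of the leaf rows of a good stream are discarded with probability at least $1/2$. For these rows, Hoeffding's inequality gives $\Pb[z_i\notin\mathcal D_i]\le e^{-2\Lambda}$. Averaging over the stream as well,
\[
\frac1N\sum_i\Pb[z_i\in\mathcal D_i']\ge0.45\,(1-3e^{-\Lambda})\ge\frac13 .
\]

On the other hand, fix the coins and apply \eqref{eq:dv} with $f$ equal to $\Lambda$ times the indicator of $\mathcal D_i'$. This gives $\Lambda\,\Pb[z_i\in\mathcal D_i']\le\df(z_i\mid v_i,y_i)+\log2$. Averaging over $i$ and the coins, and using Lemma~\ref{lem:predict}, we obtain $8ks\le7ks+\log2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k,r\ge2$ satisfy $2^{27}k^4r^2q\le d$. Choose
\[
s=\Bigl\lfloor\frac d{2^{27}k^4r^2q}\Bigr\rfloor,\qquad t=\Bigl\lfloor\frac d{64kr(k+1)s}\Bigr\rfloor .
\]
Both are positive, and $d/(128kr)\le b\le d/(64kr)$. Hence $m+s\le d$, and we pad the rows with zero coordinates. Both hypotheses of Proposition~\ref{prop:keep} hold for $S=qd$. Since $m/s\le2^{27}k^4r^2q$, there is an absolute constant $C_1\ge1$ with
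\begin{equation}\label{eq:final}
\mu_0\le q\,(C_1kr)^{2k+4},\qquad\frac N4\ge\frac{d\,r^{k-1}}{512k}.
\end{equation}

Now let $a=\lceil1/\gamma\rceil$ and $r=k^a$, where $k$ is the largest integer with $(C_1k^{a+1})^{2k+4}\le\mu/q$. As $\mu/q\to\infty$,
\[
\log(\mu/q)=(2a+2+\mathrm o(1))\,k\log k,\qquad\log\frac{r^{k-1}}{512k}=(a+\mathrm o(1))\,k\log k .
\]
Since $a/(2a+2)>1/2-\gamma$, \eqref{eq:final} gives $\mu_0\le\mu$ and $N/4\ge d(\mu/q)^{1/2-\gamma}$ once $\mu/q$ exceeds a constant depending on $\gamma$. Also $k\le\log\mu$, so the requirement $2^{27}k^4r^2q\le d$ holds if $C=2a+4$ and $c\le2^{-27}$. The stream has at most $d+dr^k\le2d\sqrt\mu$ rows.

For the remaining bounded values of $\mu/q$, decrease $c$ and use the identity matrix, on which at least $2d/3$ rows are kept in expectation.
\end{proof}

\section{Nearly linear memory in the online random order setting}\label{sec:random}

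Let $\mathcal X$ be the family of rows of $A$, counted with multiplicity. Put
\[
\lambda=\lceil\log_2(nd\mu)\rceil,\qquad D=d\lambda,\qquad k=\bigl\lceil\sqrt{\log\mu/\log D}\,\bigr\rceil\le\lambda .
\]
Let $\rho$, $1/\delta$ and $\Gamma$ be the smallest powers of two that are at least $12\mu^{1/k}$, $\rho d$ and $d^3\lambda^2$, respectively. Put $\alpha=\delta/(2\Gamma)$ and $\nu=c_1\alpha^2/\lambda$ for a small constant $c_1>0$. Then $1/\nu\le\mu^{2/k}D^{\OO(1)}$. Sign sketches in this section have $\Theta(\lambda)$ columns, with a large enough constant.

\subsection{A chain of preconditioners}

We need to approximately whiten a matrix in linear space. The number of queries must depend only polylogarithmically on its condition number.

\begin{lemma}\label{lem:whiten}
Let $w\ge\log_2d$ be an integer. Let $C$ be a symmetric matrix with entries in $2^{-w}\mathbb Z$ and $2^{-w}I\preceq C\preceq2^wI$. There is a matrix $R=R(C)$ with $\OO(w)$-bit dyadic entries such that $\frac12I\preceq R^\top CR\preceq I$. Any entry of $R$ can be computed deterministically in $\OO(dw)$ bits of space with $(dw)^{\OO(1)}$ queries to entries of $C$.
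\end{lemma}
\begin{proof}
A minor of $2^wC$ is an integer with $\OO(dw)$ bits. Modulo a prime larger than $d$, we find the traces of the powers of the corresponding submatrix by repeated matrix--vector products. Newton's identities then give its determinant. This stores $\OO(d)$ residues. Using $\OO(dw)$ primes of $\OO(w)$ bits one at a time, incremental Chinese remaindering recovers the minor exactly within the stated resources.

Let $R^*$ be the upper triangular matrix obtained by orthonormalizing the standard basis in the inner product given by $C$. For $i\le j$,
\[
R^*_{ij}=(-1)^{i+j}\,m_{ij}\big/\sqrt{m_{j-1}m_j}.
\]
Here $m_j$ is the determinant of the leading $j\times j$ block of $C$, with $m_0=1$, and $m_{ij}$ is the minor of that block without row $j$ and column $i$. Let $R$ be $\frac78R^*$, computed by a fixed rule to entrywise accuracy $2^{-w}/(8d)$. The matrix $C^{1/2}R^*$ is orthogonal and $\|C^{1/2}(R-\frac78R^*)\|\le\frac18$. So the singular values of $C^{1/2}R$ lie in $[\frac34,1]$.
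\end{proof}

Fix a threshold $\theta>0$. Independently draw sign sketches $\Pi_0,\dots,\Pi_k$ and shifts $\xi_1,\dots,\xi_k$ uniform in $\{0,1/\Gamma,\dots,1-1/\Gamma\}$. Define the entrywise rounding $[y]_\xi=\delta\lfloor y/\delta+\xi\rfloor$. Put $\mathcal X_0=\mathcal X$ and $B_0=2^{-\lceil\frac12\log_2\mu\rceil}I$. Writing $N_j=B_j\Pi_j$ and $H_j=\sum_{x\in\mathcal X_j}xx^\top$, define for $1\le j\le k$
\begin{align*}
\mathcal X_j&=\{x\in\mathcal X_{j-1}:\|N_{j-1}^\top x\|^2\le\theta\},\\
C_j&=[B_{j-1}^\top H_jB_{j-1}]_{\xi_j}+(2/\rho)I,\\
B_j&=B_{j-1}R(C_j),
\end{align*}
where Lemma~\ref{lem:whiten} is used with $2^{-w}=\delta$. We call these objects the \emph{chain with threshold $\theta$}. They depend on $\mathcal X$ and the coins, but not on the arrival order. The \emph{score} of $x$ is $\tilde l(x)=\min(1,24\|N_k^\top x\|^2)$.

Call the chain \emph{accurate} if $\frac12\|B_j^\top x\|\le\|N_j^\top x\|\le2\|B_j^\top x\|$ for all $j$ and all $x\in\mathcal X$. Since $\Pi_j$ is independent of $B_j$, Lemma~\ref{lem:standard}(i) shows that this fails with probability at most $1/(d\lambda)$.

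\begin{lemma}\label{lem:chain}
The chain is well defined, $B_j^\top H_jB_j\preceq I$ for all $j$, and $\sum_{x\in\mathcal X}\tilde l(x)\le kd/\theta+24d$. If the chain is accurate, its scores are at least the leverage scores.
\end{lemma}
\begin{proof}
Put $G_j=(B_jB_j^\top)^{-1}$, so that $H_0\preceq G_0\preceq4\mu I$. Suppose $H_{j-1}\preceq G_{j-1}$. Since $H_j\preceq H_{j-1}$, the matrix $T=B_{j-1}^\top H_jB_{j-1}$ satisfies $0\preceq T\preceq I$. Rounding changes it by at most $\delta d\le1/\rho$ in norm, so
\[
T+I/\rho\preceq C_j\preceq T+3I/\rho .
\]
Thus Lemma~\ref{lem:whiten} applies, and $R=R(C_j)$ satisfies $C_j\preceq(RR^\top)^{-1}\preceq2C_j$. It follows that
\[
H_j\preceq G_j\preceq2H_j+(6/\rho)G_{j-1}.
\]
The left inequality continues the induction and says that $B_j^\top H_jB_j\preceq I$. Therefore
\[
\sum_{x\in\mathcal X_j}\|N_j^\top x\|^2\le\|\Pi_j\|_F^2=d .
\]
So at most $d/\theta$ rows are removed at each step, and the scores in $\mathcal X_k$ add up to at most $24d$. This bounds the sum of all scores.

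Iterating the right inequality gives $G_k\preceq4A^\top A+2I$. The nonzero eigenvalues of $A^\top A$ are at least one, so every $x\in\mathcal X$ satisfies
\[
\|B_k^\top x\|^2=x^\top G_k^{-1}x\ge\tfrac16\,x^\top(A^\top A)^+x .
\]
For an accurate chain, $24\|N_k^\top x\|^2\ge6\|B_k^\top x\|^2$, which proves the last claim.
\end{proof}

\subsection{Algorithm}

A \emph{batch} is a group of $h$ consecutive rows, and we use the threshold $\theta=\nu h/n$. Suppose the shifts and $N_0,\dots,N_{j-1}$ are stored. Then we can test whether an arriving row belongs to $\mathcal X_j$.

The procedure $\mathsf{Entry}_j$ returns a requested entry of $B_j$. For $j=0$ this is immediate. For $j\ge1$ it evaluates the entry of $B_{j-1}R(C_j)$ exactly, using $\mathsf{Entry}_{j-1}$ and Lemma~\ref{lem:whiten}. Each query to an entry of $C_j$ is answered as follows.
\begin{enumerate}
\item Load the two relevant columns $b,b'$ of $B_{j-1}$ by $2d$ calls to $\mathsf{Entry}_{j-1}$.
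\item Over the next unused batch, add up $(n/h)f(x)$, where
\[
f(x)=\mathbf 1[x\in\mathcal X_j]\,\ip bx\ip{b'}x .
\]
Keep the running sum to precision $\alpha/n$ per addition, and call the result $\hat y$.
\item Answer $[\hat y]_{\xi_j}$, adding $2/\rho$ for a diagonal entry.
\end{enumerate}

Suppose that all answers are correct. One call to $\mathsf{Entry}_j$ directly makes $D^{\OO(1)}$ recursive calls and directly consumes $D^{\OO(1)}$ batches. The matrix $N_j$ can be accumulated from $d^2$ calls. So $N_0,\dots,N_k$ are computed, in this order, within some fixed number $Q=D^{\OO(k)}$ of batches.

The entries of $B_j$ have $\OO(\lambda^2)$ bits. Each of the $k+1$ levels of the recursion holds two columns, the workspace of Lemma~\ref{lem:whiten}, and a constant number of scalars. Including the sketches, the memory is $d\lambda^{\OO(1)}$ bits. If wrong answers ever cause these resource bounds to be exceeded, the algorithm stops keeping rows.

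The \emph{$i$-th block} consists of the positions $2^i,\dots,2^{i+1}-1$ that are at most $n$. The sketch computed during one block is used to sample the next.

\begin{algorithm}[ht]
\caption{$\mathsf{ImplicitScaledSampling}(A,\epsilon,\mu)$}\label{alg:random}
\begin{algorithmic}
\FOR{each block $i=0,1,\dots$, performing both tasks in the same pass}
\STATE \emph{Sampling.} If block $i-1$ produced a sketch $N_k$, sample each row $x$ with score $\tilde l(x)$. Otherwise keep every row with weight one.
\STATE \emph{Preparation.} If $Q\le2^i$ and $2^{i+1}\le n$, split off $Q$ batches of length $h=\lfloor2^i/Q\rfloor$. Draw new sketches and shifts, and compute $N_0,\dots,N_k$ by the procedures $\mathsf{Entry}_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}\label{lem:agree}
With high probability, the chains of all blocks are accurate and every query to a matrix $C_j$ is answered correctly.
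\end{lemma}
\begin{proof}
There are at most $\lambda$ blocks, so all chains are accurate except with probability $1/d$.

Let $y=\sum_{x\in\mathcal X}f(x)$ be an entry of $B_{j-1}^\top H_jB_{j-1}$. It is independent of $\xi_j$. Hence $y/\delta+\xi_j$ is within $1/\Gamma$ of an integer with probability at most $3/\Gamma$. There are at most $d^2\lambda^2$ such entries in all the chains. Except with probability $3/d$, each of them is therefore rounded correctly from any estimate with error at most $\delta/\Gamma=2\alpha$.

Fix coins for which both events hold. Accuracy gives $\|B_{j-1}^\top x\|^2\le4\theta$ on $\mathcal X_j$, so $|f|\le4\theta$. Lemma~\ref{lem:chain} and Cauchy--Schwarz give $\sum_x|f(x)|\le1$. Every batch is a uniformly random $h$-element subfamily of $\mathcal X$. If it were drawn with replacement, the terms $(n/h)f(x)$ would be bounded by $4\nu$ and have total variance at most $4\nu$. Bernstein's inequality remains valid without replacement by \cite[Theorem~4]{Hoe63}. Thus
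\[
\Pb\Bigl[\Bigl|\frac nh\sum_{x\in\text{batch}}f(x)-y\Bigr|>\alpha\Bigr]\le2e^{-\alpha^2/(16\nu)}=2e^{-\lambda/(16c_1)} .
\]
For small $c_1$, a union bound covers every choice of batch, level and entry, of which there are at most $nkd^2$. The finite precision of the running sum adds an error of at most $\alpha$. By induction over the execution, all answers are correct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The memory was bounded above. Consider the ideal version of Algorithm~\ref{alg:random} that is given the true sketch $N_k$ of each chain. By Lemma~\ref{lem:agree}, the two versions have the same output with high probability, so it suffices to analyze the ideal one.

Given the order and accurate chains, it samples independently with scores at least the leverage scores. By Theorem~\ref{thm:sampling}, it returns a $(1\pm\epsilon)$-spectral approximation with high probability.

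At most $4Q$ rows precede the first use of a sketch. The chain of block $i$ is independent of the order and has $h\ge2^i/(2Q)$. By Lemma~\ref{lem:chain}, the expected sum of the scores in block $i+1$ is at most
\[
\frac{2^{i+1}}n\Bigl(\frac{kdn}{\nu h}+24d\Bigr)\le\frac{4Qkd}\nu+24d .
\]
The expected size is thus at most $\epsilon^{-2}\mu^{2/k}D^{\OO(k)}$. By Markov's inequality, the size is at most $d$ times this with high probability. The choice of $k$ gives the stated bound.
\end{proof}

\section{Lower bound in the online random order setting}\label{sec:randomlower}

Let $m=d-1$ and $b=\lfloor m/5\rfloor$. The hard rows are $(g_i,\ip{g_i}x)$, where the $g_i\in\R^m$ are independent Gaussian vectors and $x$ is uniform in the unit ball. We show that a fixed state can notice a small shift of the last coordinate only for few $x$, and that the algorithm cannot reach a suitable state quickly.

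Let $\vol$ be Lebesgue measure on $\R^m$, normalized so that the unit ball has measure one. In this section $C$ denotes absolute constants.

\begin{lemma}\label{lem:test}
Let $T:\R^m\times\R\to\{0,1\}$ and $\eta>0$. Let $X$ be the set of points $x$ in the unit ball with
\[
\E_g\bigl[T(g,\ip gx)-T(g,\ip gx+\eta)\bigr]>1/20 .
\]
Then $\vol(X)\le(25\eta^{2/3})^m$.
\end{lemma}
\begin{proof}
Let $\vol(X)=\rho^m>0$, and let $x,x'$ be independent and uniform in $X$. Let $\phi_g$ be the density of $\ip gx$ for fixed $g$. Its Fourier transform satisfies $\E_g|\widehat\phi_g(\xi)|^2=\E e^{-\xi^2\|x-x'\|^2/2}$. By Plancherel's theorem,
\[
\E_g\|\phi_g-\phi_g(\cdot-\eta)\|_{L^2}^2\le\frac{\eta^2}{\sqrt{2\pi}}\,\E\|x-x'\|^{-3}\le\eta^2\rho^{-3}.
\]
The last step uses $\E\|x-x'\|^{-3}\le\frac m{m-3}\rho^{-3}$, which follows by comparing $X$ with the ball of radius $\rho$ around $x'$.

We have $|\ip gx|>10$ with probability at most $1/100$. Averaging the defining inequality over $X$ and applying Cauchy--Schwarz on $[-10,10]$ gives $1/20\le1/100+\sqrt{20}\,\eta\rho^{-3/2}$. Hence $\rho\le25\eta^{2/3}$.
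\end{proof}

For $f\ge0$ let $\|f\|_*=\sup\rho^{-m/2}\int_{\mathcal B}f\,d\vol$, where the supremum is over all balls $\mathcal B$ and $\rho$ is the radius of $\mathcal B$. Note that $\|\mathbf 1_X\|_*\le\vol(X)^{1/2}$.

\begin{lemma}\label{lem:batch}
Suppose that $f_v\ge0$ and $\|f_v\|_*\le H$ for all $v\in\{0,1\}^S$. Let $G\in\R^{b\times m}$ be Gaussian, and let $\psi$ be any map into $\{0,1\}^S$. Then $f(x)=\E_Gf_{\psi(G,Gx)}(x)$ satisfies $\|f\|_*\le C^m2^{S/b}H$.
\end{lemma}
\begin{proof}
Fix a ball $\mathcal B$ of radius $\rho$. Let $\pi_v$ be the measure $f_v\mathbf 1_{\mathcal B}\,d\vol$, and let $\phi_{v,G}$ be the Lebesgue density of its image under $G$. Since $\E\sqrt{\det GG^\top}\le m^{b/2}$, the ellipsoid $G\mathcal B$ has expected Lebesgue measure at most $C^m\rho^b$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int_{\mathcal B}f\,d\vol\le\E\int_{G\mathcal B}\max_v\phi_{v,G}\le(C^m\rho^b)^{1-1/b}\Bigl(\sum_v\E\int\phi_{v,G}^{\,b}\Bigr)^{1/b}.
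\end{equation}

For points $x_1,\dots,x_b$, let $\rho_i$ be the distance of $x_i$ from the affine hull of the earlier points. Given the vectors $G(x_j-x_1)$ for $j<i$, the vector $G(x_i-x_1)$ has density at most $\rho_i^{-b}$. Write $\int\phi_{v,G}^{\,b}=\int\phi_{v,G}(Gx_1)^{b-1}d\pi_v(x_1)$, and express $\phi_{v,G}$ as the limit of its averages over small balls. Fatou's lemma gives
\[
\E\int\phi_{v,G}^{\,b}\le\int\prod_{i=2}^b\rho_i^{-b}\ d\pi_v(x_1)\cdots d\pi_v(x_b).
\]

Let $0<y\le2\rho$. The points of $\mathcal B$ within distance $y$ of an affine subspace of dimension at most $b$ can be covered by $(4\rho/y)^b$ balls of radius $2y$. Their $\pi_v$-measure is thus at most $(4\rho/y)^bH(2y)^{m/2}$. We have $\rho_i\le2\rho$ and $m/2-2b\ge1$. Summing over $y=2\rho,\rho,\rho/2,\dots$ gives $\int\rho_i^{-b}d\pi_v(x_i)\le C^mH\rho^{m/2-b}$. Integrating $x_b,\dots,x_1$ in turn,
\[
\E\int\phi_{v,G}^{\,b}\le H\rho^{m/2}\bigl(C^mH\rho^{m/2-b}\bigr)^{b-1}.
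\]
Substituting this in \eqref{eq:holder} gives $\int_{\mathcal B}f\,d\vol\le C^m2^{S/b}H\rho^{m/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:randomlower}]
Put $\eta=\mu^{-1/6}$ and $n=\lfloor c_2d^3\log\mu/S\rfloor$ for a small constant $c_2>0$. If $n<16d$, the identity matrix proves the claim, so assume $n\ge16d$.

Let $A$ have the rows $(g_i,\ip{g_i}x)$ for $1\le i\le n$. Let $A'$ be obtained from $A$ by adding $\eta$ to the last coordinate of a uniformly random row $J$. Both streams are exchangeable, so each is a random family presented in random order.

By Lemma~\ref{lem:standard}(ii), the following hold with probability at least $0.99$: both matrices have norm at most $3\sqrt n$, row $J$ of $A'$ has norm at most $\sqrt n$, and the other rows form a matrix of rank $m$ with $\sigma_{\min}\ge\sqrt n/2$. The altered row has distance at least $\eta/\sqrt2$ from the span of the others. So Lemma~\ref{lem:append} gives $\sigma_{\min}(A')\ge\eta/8$. Since $n\le\sqrt\mu\log\mu$ and $d$ is large, both matrices are then $\mu$-bounded after multiplication by $8/\eta$. We feed them to the algorithm with this scaling. Discarding row $J$ of $A'$ loses a dimension, so it has probability at most $1/3+0.01$.

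Fix the coins and $J$. For each state $v$, let $X_v$ be the set of Lemma~\ref{lem:test} for the rule that decides, in state $v$, to discard row $J$. Then $\|\mathbf 1_{X_v}\|_*\le(25\eta^{2/3})^{m/2}$. Let $v^*$ be the actual state before row $J$, which is the same for both streams.

Group the earlier rows into $\OO(n/d)$ batches of $b$ rows, padding the last batch with ignored rows. Given $x$ and the state at the start of a batch, consider the probability that $x\in X_{v^*}$. Lemma~\ref{lem:batch} bounds the $*$-norms of these functions of $x$ by backward induction. Evaluating the initial function on the unit ball and using $S\ge d^2$, we get
\[
\Pb[x\in X_{v^*}]\le\exp(CnS/d^2)\,\bigl(25\mu^{-1/9}\bigr)^{m/2}\le0.01
\]
when $c_2$ is small and $d$ is large.

Consequently row $J$ of $A$ is discarded with probability at most $1/3+0.01+1/20+0.01<0.41$. The scaled matrix $A$ is $\mu$-bounded with probability at least $0.99$. So on some $\mu$-bounded family the algorithm keeps at least $n/2$ rows in expectation.
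\end{proof}

\end{document}
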